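\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{indentfirst}
\usepackage[margin=1in]{geometry}
\usepackage{booktabs}
\usepackage[colorlinks=true,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}

\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
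\newcommand{\bS}{\mathbf{S}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bLambda}{\mathbf{\Lambda}}
\newcommand{\bSigma}{\mathbf{\Sigma}}
\newcommand{\bOmega}{\mathbf{\Omega}}
\newcommand{\bTheta}{\mathbf{\Theta}}
\newcommand{\bPi}{\mathbf{\Pi}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\off}{\mathrm{off}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{A Short Proof of the Estimation Error Bound\\
in the Tensor Elliptical Graphic Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
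We study the Frobenius error of the spatial-sign estimator that Liu, Lu, Zhou,
Feng and Wang introduced for the sparse precision matrices of a tensor
elliptical distribution. We derive the rate in their main theorem from one
spectral norm bound and the inequality $\log(1+y)\le y$. The proof covers the
data-driven initial values of their algorithm and needs no lower bound on the
tuning parameter. Their theorem is stated with no relation between the sample
size and the dimensions, and in that generality it is false. Our proof gives it
for every sequence of sample sizes and dimensions for which it is true, and we
construct a tensor normal counterexample for every other sequence.
\end{abstract}

\section{Introduction}

A graphical model for tensor-valued data assigns one sparse precision matrix to
each mode. For normal data, \citet{sun2015} estimated these matrices by cycling
through the modes, and \citet{min2022} showed that one graphical lasso per mode
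is enough. To allow heavy tails, \citet{lu2025} applied the graphical lasso to
the spatial signs of elliptical vectors. \citet{liu2025} joined the two ideas.
Their main result, Theorem~1 of that paper, is a rate of convergence in
Frobenius norm. An account of this theory is included in
\citet[Section~3.8]{feng2026}.

The proof in \citet{liu2025} follows the scheme of \citet{rothman2008} and
\citet{sun2015}. It expands the loss on a sphere around a population minimizer,
with an integral remainder, and compares five terms. This calls for an entrywise
bound on the spatial-sign covariance matrix, which is obtained from eighth
moments on the sphere, the gradient of a ratio of quadratic forms, spherical
concentration and Bernstein's inequality. That bound is derived for fixed
initial values, although the algorithm computes them from the sample.

Arguments of this kind need the sphere to have bounded radius, because the
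log-determinant flattens at infinity; see also \citet{jankova2018}. One can
avoid the issue by constraining the spectral norm \citep{loh2017} or by using
the Kullback--Leibler loss \citep{zhuang2017}. For the estimator considered
here the issue is real: the stated rate can fail. The negative results for the
graphical lasso known to us \citep{meinshausen2008,heinavaara2016} concern graph
selection instead.

This paper makes two contributions.
\begin{itemize}
\item[(i)] We give a short proof of the error bound. We replace the penalty by
a linear minorant and write the estimator as a square. Comparing two values of
the loss then gives a quadratic inequality for the error. There is no
localization, Taylor remainder or entrywise bound. The only probabilistic input
is a spectral norm bound, and by monotonicity the same bound handles the
data-driven initial values.
\item[(ii)] We show that the proof reaches every growth regime in which the
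theorem is true. The counterexample for the other regimes is not used in~(i).
\end{itemize}

Several ingredients are standard. Comparing the loss at the estimator and at the
target is the usual basic inequality for the lasso. Our minorant is the gradient
of a Huber-smoothed penalty, and is an approximate subgradient in the sense of
\citet[Section~23]{rockafellar1970}. Replacing the squared norm in a spatial sign
by its mean is the device of \citet{li2017}, \citet{lu2025} and \citet{liu2025},
and the last paper also uses concentration on the sphere. Spectral norm bounds
for mode-wise covariance matrices are used by \citet{franks2021} in the
unpenalized tensor normal model.

Section~\ref{sec:model} describes the model and the estimator and states the
results. Section~\ref{sec:conclusion} concludes. The Appendix contains the
proofs.

\textbf{Notations:} For a matrix $\bA$, we write $\|\bA\|_2$, $\|\bA\|_F$ and
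$\|\bA\|_\infty$ for the spectral, Frobenius and entrywise maximum norms, and
$|\bA|$ for the determinant. Put $\|\bA\|_{L_1}=\max_j\sum_i|A_{ij}|$,
$\|\bA\|_{1,\off}=\sum_{i\ne j}|A_{ij}|$ and
$\langle\bA,\bB\rangle=\tr(\bA^\top\bB)$. A symmetric matrix satisfies
$\|\bA\|_2\le\|\bA\|_{L_1}$. The positive semidefinite order is $\preceq$. The
mode-$\ell$ matricization of a tensor is $[\,\cdot\,]_{(\ell)}$
\citep{kolda2009}, and Kronecker products over modes are taken in decreasing
order of the index. For a nonzero vector, matrix or tensor, $U(x)=x/\|x\|$,
where $\|x\|$ is the Euclidean norm of its entries. By the triangle inequality,
\begin{equation}\label{eq:U}
\|U(x)-U(y)\|\le 2\|x-y\|/\|y\|.
\end{equation}
The letter $C$ and the symbols $\lesssim$, $\asymp$ involve only $K$ and the
constants in the hypotheses in force. Limits are taken along a sequence of
problems with $K$ fixed and $np^*\to\infty$.

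\section{Tensor Elliptical Graphic Model}\label{sec:model}

Sections~\ref{subsec:model} and~\ref{subsec:algorithm} recall the setting of
\citet{liu2025}. The theorems are in Section~\ref{subsec:theorem}.

\subsection{Model settings}\label{subsec:model}

Let $p_1,\ldots,p_K\ge2$ and $p^*=\prod_\ell p_\ell$. We observe independent
tensors $\T_1,\ldots,\T_n\in\mathbb R^{p_1\times\cdots\times p_K}$ with
\[
\vect(\T_i-\bmu)=v_i(\bSigma^*)^{1/2}\bu_i,\qquad
\bSigma^*=\textstyle\bigotimes_\ell\bSigma_\ell^*,
\]
where $v_i>0$ and $\bu_i$ is uniform on the unit sphere of $\mathbb R^{p^*}$.
The targets are $\bOmega_k^*=p_k^{-1/2}\bSigma_k^{*-1}$, scaled so that
$\|\bOmega_k^*\|_F=1$, and $s_k$ is the number of nonzero off-diagonal entries
of $\bOmega_k^*$. In terms of the shape matrices
$\bLambda_\ell=p_\ell\bSigma_\ell^*/\tr(\bSigma_\ell^*)$ we have
$\bOmega_k^*=U(\bLambda_k^{-1})$. The centre $\bmu$ is known, as it is in the
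algorithm and the proofs of \citet{liu2025}.

\subsection{Algorithm}\label{subsec:algorithm}

For a symmetric matrix $\bW$ of order $p^*/p_\ell$, define
\[
\bS_\ell(\bW)=\frac{p_\ell}{n}\sum_{i=1}^n
[U(\T_i-\bmu)]_{(\ell)}\,\bW\,[U(\T_i-\bmu)]_{(\ell)}^\top .
\]
The map $\bS_\ell$ is linear and preserves $\preceq$. Given initial values
$\tilde\bOmega_\ell$, put
$\hat\bS_k=\bS_k(\bigotimes_{\ell\ne k}\tilde\bOmega_\ell)$. The estimator
$\hat\bOmega_k$ is the minimizer over $\bOmega\succ0$ of
\begin{equation}\label{eq:loss}
\frac1{p_k}\tr(\hat\bS_k\bOmega)-\frac1{p_k}\log|\bOmega|
+\lambda_k\|\bOmega\|_{1,\off},
\end{equation}
divided by its Frobenius norm. For $\lambda_k>0$ the minimizer almost surely
exists and is unique, since $\hat\bS_k\succeq0$ has positive diagonal
\citep[Lemma~3]{ravikumar2011}. Each initial value may be of either of two types:
\begin{itemize}
\item[(a)] a fixed matrix $\tilde\bOmega_\ell\succ0$ with
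$\|\tilde\bOmega_\ell\|_F=1$ and $\|\tilde\bOmega_\ell\|_2\le C_0p_\ell^{-1/2}$;
\item[(b)] $\tilde\bOmega_\ell=U(\bS_\ell(\bI)^{-1})$, allowed when
$np^*>p_\ell^2(p_\ell-1)/2$.
\end{itemize}
The default in \citet{liu2025}, taken from \citet{min2022}, is (b) whenever it
is allowed and $p_\ell^{-1/2}\bI$ otherwise.

\subsection{Theoretical Results}\label{subsec:theorem}

Put
\[
r_k=\sqrt{\frac{p_k^2\log p_k}{np^*}}+\frac1{\sqrt{p_k}} .
\]
In this notation, Assumptions 1--3 of \citet{liu2025} read as follows.

\begin{assumption}\label{ass:eig}
(Bounded eigenvalues) The spectrum of each $\bSigma_k^*$ lies in $[C_1,1/C_1]$,
where $C_1>0$.
\end{assumption}

\begin{assumption}\label{ass:L1}
Both $\|\bSigma^*\|_{L_1}$ and $\|\bSigma^{*-1}\|_{L_1}$ are at most a constant
$T$.
\end{assumption}

\begin{assumption}\label{ass:tuning}
(Tuning) $r_k/C_2\le\sqrt{p_kp^*}\,\lambda_k\le C_2r_k$ for each $k$, where
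$C_2>0$.
\end{assumption}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:eig}--\ref{ass:L1} hold. For each $k$ and each
$\lambda_k>0$, with probability at least $1-2K\exp\{-(np^*)^{1/3}\}$,
\begin{equation}\label{eq:general}
\|\hat\bOmega_k-\bOmega_k^*\|_F\lesssim e_k+\sqrt{p_k}\,e_k^2,\qquad
e_k=\frac{p_k}{\sqrt{np^*}}+\frac1{\sqrt{p_k}}+\lambda_k\sqrt{s_kp^*}.
\end{equation}
If also Assumption~\ref{ass:tuning} holds and $s_k=O(p_k)$, then
\begin{equation}\label{eq:rate}
\|\hat\bOmega_k-\bOmega_k^*\|_F
=O_p\left(\sqrt{\frac{(p_k+s_k)p_k\log p_k}{np^*}}\right)
+O\left(\sqrt{\frac{p_k+s_k}{p_k^2}}\right)
\end{equation}
along every sequence $(n,p_1,\ldots,p_K)$ with
\begin{equation}\label{eq:regime}
\min\left\{\frac{p_k^3\log p_k}{np^*},\ \frac1{r_k}\right\}=O(1).
\end{equation}
\end{theorem}

Theorem~1 of \citet{liu2025} asserts \eqref{eq:rate}, whose right side has order
$r_k$, without mentioning \eqref{eq:regime}. If \eqref{eq:regime} fails, then
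both terms in the minimum diverge along a subsequence. The next theorem shows
that the assertion is then false.

\begin{theorem}\label{thm:converse}
Fix $k$ and any sequence $(n,p_1,\ldots,p_K)$ with $r_k\to0$ and
$p_k^3\log p_k/(np^*)\to\infty$. There are tensor normal models and tuning
parameters satisfying Assumptions~\ref{ass:eig}--\ref{ass:tuning}, with
$s_\ell=O(p_\ell)$ for all $\ell$, such that under the default initial values
\[
\|\hat\bOmega_k-\bOmega_k^*\|_F/r_k\to\infty\quad\text{in probability}.
\]
\end{theorem}

\begin{remark}
The original proof also uses \eqref{eq:regime}, tacitly. Its lower bound on the
Taylor remainder, called $I_{12}$ there, needs the radius of the sphere to be of
no larger order than the spectral norm of the population minimizer. When
$s_k=O(p_k)$, this means $p_k^3\log p_k=O(np^*)$. If all modes have dimension
$p$, that holds for every $n$ when $K\ge4$, for $n\gtrsim\log p$ when $K=3$, and
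for $n\gtrsim p\log p$ when $K=2$. The case $K=2$, $n=p$ falls under
Theorem~\ref{thm:converse}.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The Frobenius rate of \citet{liu2025} follows from a spectral norm bound and one
comparison of losses, and it is valid over their model class exactly under
\eqref{eq:regime}. Outside that range \eqref{eq:general} still holds, and the
rate can be lost only through large eigenvalues of the estimator
(Remark~\ref{rem:spectral}). We have not considered an estimated centre, or the
results of \citet{liu2025} under the irrepresentability condition.

\section{Appendix}

Theorem~\ref{thm:main} is proved in Section~\ref{app:main}, using the lemmas of
Section~\ref{app:lemmas}. Throughout, fix $k$ and write $p=p_k$, $s=s_k$,
$r=r_k$, $m=p^*/p$ and
\[
\varepsilon=\frac{p}{\sqrt{np^*}}+\frac1{\sqrt p},\qquad
\rho=\sqrt{pp^*}\,\lambda_k,\qquad \bS=\sqrt m\,\hat\bS_k .
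\]
Substituting $\bOmega=\sqrt m\,\bTheta$ in \eqref{eq:loss} shows that
$\hat\bOmega_k=U(\hat\bM)$, where $\hat\bM$ minimizes
\[
F(\bTheta)=\langle\bS,\bTheta\rangle-\log|\bTheta|+\rho\|\bTheta\|_{1,\off}.
\]

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

The error never exceeds $2$, so we may assume that $\varepsilon$ is below a small
constant. By Lemma~\ref{lem:pilot}, with the stated probability,
$\|\bS-c\bLambda_k\|_2\lesssim\varepsilon$ for some $c\asymp1$. Put
$\bM=(c\bLambda_k)^{-1}$ and $\kappa=\|\bM\|_{L_1}$. Then $\kappa\lesssim1$,
because $\prod_\ell\|\bSigma_\ell^{*-1}\|_{L_1}=\|\bSigma^{*-1}\|_{L_1}\le T$
and every factor is at least $C_1$.

We apply Lemma~\ref{lem:square} with the matrix $\bG$ that has zero diagonal and
\[
G_{ij}=\sign(M_{ij})\min\{\rho,\ |M_{ij}|/(4\kappa^2)\},\qquad i\ne j .
\]
Clearly $\|\bG\|_2\le\|\bG\|_{L_1}\le1/(4\kappa)$ and $\|\bG\|_F\le\rho\sqrt s$.
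Hence $\bH=\bM^{1/2}(\bS-\bM^{-1}+\bG)\bM^{1/2}$ satisfies
\[
\|\bH\|_2\le C\varepsilon+\tfrac14\le\tfrac12,\qquad
\|\bH\|_F\lesssim\sqrt p\,\varepsilon+\rho\sqrt s=\sqrt p\,e_k .
\]
Also $\delta=\sum_{i\ne j}(\rho-|G_{ij}|)|M_{ij}|\le4\kappa^2\rho^2s$, since a
term vanishes unless $0<|M_{ij}|<4\kappa^2\rho$. The lemma gives
$\hat\bM-\bM=\bM^{1/2}(2\bY+\bY^2)\bM^{1/2}$ with
$\|\bY\|_F\lesssim\sqrt p\,e_k$. Since $\bOmega_k^*=U(\bM)$ and
$\|\bM\|_F\asymp\sqrt p$, inequality \eqref{eq:U} yields
\begin{equation}\label{eq:last}
\|\hat\bOmega_k-\bOmega_k^*\|_F\lesssim p^{-1/2}\|2\bY+\bY^2\|_F
\lesssim e_k+\sqrt p\,e_k^2 .
\end{equation}
This is \eqref{eq:general}.

Under Assumption~\ref{ass:tuning} and $s=O(p)$ we have $e_k\lesssim r$. By
\eqref{eq:regime}, each member of the sequence has $\sqrt p\,r\lesssim1$ or
$r\gtrsim1$. The error is at most $Cr$ in both cases, by \eqref{eq:last} in the
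first and by the trivial bound $2$ in the second. This holds with probability
tending to one, which gives \eqref{eq:rate}. \qed

\begin{remark}\label{rem:spectral}
On the same event,
$\|\hat\bOmega_k-\bOmega_k^*\|_F\lesssim\sqrt p\,\|\hat\bOmega_k\|_2\,e_k$.
Indeed, $\sqrt p\,\|\hat\bOmega_k\|_2\ge1$, so we may assume that $e_k$ is small.
Then $\tr\hat\bM\lesssim\|\bI+\bY\|_F^2\lesssim p$, and
$\|\hat\bM\|_F^2\le\|\hat\bM\|_2\tr\hat\bM$ gives
$\|\bI+\bY\|_2^2\lesssim\|\hat\bM\|_2\lesssim p\|\hat\bOmega_k\|_2^2$. Now use
$\|2\bY+\bY^2\|_F\le(1+\|\bI+\bY\|_2)\|\bY\|_F$ in \eqref{eq:last}. Thus
\eqref{eq:regime} is not needed when the output satisfies
$\|\hat\bOmega_k\|_2\lesssim p_k^{-1/2}$.
\end{remark}

\subsection{Proof of Theorem \ref{thm:converse}}

We construct a well-conditioned matrix with a sparse inverse, for which the
graphical lasso solution grows geometrically from the leaves of a tree to its
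root.

\medskip\noindent\underline{The tree.}
Take a rooted tree of height $h$ in which every node carries $100$ coordinates
of its own. Let $h_g$ be the height of node $g$, with $h_g=0$ at the leaves. A
node of positive height has one child, of height one less, for each of the
$4950$ pairs $i<j$ of its coordinates. For that child $g$, put
$\bd_g=\be_i-\be_j$, a difference of standard basis vectors. At the root put
$\bd_g=0$. The total number of coordinates is $V\le200\cdot4950^h$. Let $\one_g$
be the indicator vector of the coordinates of $g$, and set
\[
\bJ_g=\one_g\one_g^\top,\qquad \bP=\bI-\tfrac1{100}\sum_g\bJ_g,\qquad
\bN=\sum_g\one_g\bd_g^\top .
\]
Every $\bd_g$ is orthogonal to every $\one_{g'}$. Therefore $\bN\bP=\bN$ and
$\bN^2=\bN\bJ_g=\bP\bN=0$. For $\sigma>0$, real $x$ and positive weights
$w=(w_g)$, it follows that
\begin{align*}
\bQ(\sigma,x,w)&:=(\bI-x\bN)\Big(\sigma\bP+\sum_gw_g\bJ_g\Big)(\bI-x\bN)^\top\\
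&\phantom{:}=\sigma\{\bP-x(\bN+\bN^\top)+x^2\bN\bN^\top\}+\sum_gw_g\bJ_g
\end{align*}
is positive definite, with inverse
\[
\sigma^{-1}\bP+\sum_g(10^4w_g)^{-1}(\one_g+100x\bd_g)(\one_g+100x\bd_g)^\top .
\]
Put $\bA=\bQ(1,0.1,w)$ and $\bB=\bQ(0.8,0.25,w')$, where
\[
w_g=100^{-1-h_g},\qquad w_g'=w_g+0.098-0.04\|\bd_g\|^2\in[0.018,\,0.108].
\]
By these formulas, the entries of $\bB$ and $\bB^{-1}$, and the number of
nonzero entries in each of their rows, are bounded by a constant independent of
$h$. Moreover,
\begin{align*}
\bA^{-1}-\bI&=\sum_g\big\{100^{h_g-1}(\one_g+10\bd_g)(\one_g+10\bd_g)^\top
-0.01\bJ_g\big\},\\
\bZ:=10(\bA-\bB)&=2\bP+\bN+\bN^\top-0.4\bN\bN^\top
-\sum_g(0.98-0.4\|\bd_g\|^2)\bJ_g .
\end{align*}
In particular $\|\bA^{-1}\|_2\ge100^{h-1}$. Up to symmetry, the entries with $i$
in node $g$ and $j$ in node $g'$ are as follows.
\begin{center}
\begin{tabular}{lcc}
\toprule
Position & $[\bA^{-1}-\bI]_{ij}$ & $Z_{ij}$\\
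\midrule
$i=j$ & $\ge0$ & $1$\\
$i\ne j$, $g=g'$ a leaf & $0$ & $-1$\\
$i\ne j$, $g=g'$ not a leaf & $-0.01$ & $-1$\\
$g'$ the parent of $g$ & $10\cdot100^{h_g-1}[\bd_g]_j$ & $[\bd_g]_j$\\
otherwise & $0$ & $-0.4\,\bd_g^\top\bd_{g'}\in\{0,\pm0.4\}$\\
\bottomrule
\end{tabular}
\end{center}
In the third row, the term $100^{h_g-1}$ of $g$ is cancelled by the child of the
pair $\{i,j\}$. Thus
\begin{equation}\label{eq:signs}
\|\bZ\|_\infty=1,\qquad
Z_{ij}[\bA^{-1}-\bI]_{ij}=\big|[\bA^{-1}-\bI]_{ij}\big|\quad\text{for all }i,j.
\end{equation}

\medskip\noindent\underline{The model.}
Keep $h$ fixed for now. The hypotheses give $p\to\infty$, $pr^2\to\infty$ and
$\varepsilon=o(r)$. Put $b=\lceil1/r\rceil$ and $\nu=\lfloor p/(Vb^2)\rfloor$,
so that $\nu\sim pr^2/V$. For a matrix $\bD$ of order $V$, define the $p\times p$
matrix
\[
\bar\bD=\bI_p+
\begin{pmatrix}\bI_\nu\otimes(\bD-\bI_V)\otimes b^{-1}\one\one^\top&0\\0&0
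\end{pmatrix},
\]
where $\one$ is the all-ones vector of length $b$. In an orthonormal basis that
does not depend on $\bD$, it is the direct sum of $\nu$ copies of $\bD$ and an
identity matrix. So this operation commutes with inversion. Also
$\|\bar\bD-\bI\|_{L_1}=\|\bD-\bI\|_{L_1}$.

Take $\bSigma_k^*=p^{-1/2}\|\bar\bB^{-1}\|_F\,\bar\bB$ and $\bSigma_\ell^*=\bI$
for $\ell\ne k$. Choose $\lambda_k$ so that $\rho=1/(10b)$, and let
$\lambda_\ell=r_\ell/\sqrt{p_\ell p^*}$ for $\ell\ne k$. Then
Assumptions~\ref{ass:eig}--\ref{ass:tuning} hold and $s\le C\nu Vb^2\le Cp$, all
with constants independent of $h$.

\medskip\noindent\underline{The estimator.}
We apply Lemma~\ref{lem:square} with $\bM=\bar\bA^{-1}$. Split
$\bar\bA-\bar\bB=\bG+\bE$ into its off-diagonal and diagonal parts. Its nonzero
entries have the form $\rho Z_{ij}$, so \eqref{eq:signs} gives
$\|\bG\|_\infty\le\rho$ and $\delta=0$. We have
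\[
\bS-\bM^{-1}+\bG=(\bS-\bLambda_k)+(\bLambda_k-\bar\bB)-\bE .
\]
Work on the event of Lemma~\ref{lem:pilot}, whose probability tends to one. Here
$c=1$, so the first term has spectral norm $o(r)$. So does the second, because
$\tr\bar\bB=p\{1+O(r^2)\}$. Finally $\|\bE\|_2=\rho\to0$ and
$\|\bE\|_F=\rho\sqrt{\nu Vb}=o(\sqrt\nu)$. Since $\|\bM\|_2$ depends only on $h$,
we obtain $\|\bH\|_2\to0$ and $\|\bH\|_F=o(\sqrt\nu)$, and hence
$\|\bY\|_F=o(\sqrt\nu)$. For every orthogonal projection $\bPi$ of rank
$j\ge\nu$, it follows that
\[
|\langle\bPi,\hat\bM-\bM\rangle|
\le\|\bM\|_2\big(2\sqrt j\,\|\bY\|_F+\|\bY\|_F^2\big)=o(j).
\]

Taking $\bPi=\bI$ gives $\tr\hat\bM\sim p$. Also $\tr\bOmega_k^*\sim\sqrt p$,
since $\nu V=o(p)$. Suppose that $\|\hat\bOmega_k-\bOmega_k^*\|_F\le1/3$. Then
$\tr\hat\bOmega_k\ge\{2/3-o(1)\}\sqrt p$, and so eventually
$\|\hat\bM\|_F=\tr\hat\bM/\tr\hat\bOmega_k\le2\sqrt p$. Now let $\bPi$ project
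onto $\nu$ orthonormal eigenvectors of $\bM$ with eigenvalue at least
$100^{h-1}$. As $\|\bOmega_k^*\|_2\le C/\sqrt p$ with $C$ independent of $h$, for
large $h$ we get
\[
\|\hat\bOmega_k-\bOmega_k^*\|_F
\ge\frac{\langle\bPi,\hat\bOmega_k-\bOmega_k^*\rangle}{\sqrt\nu}
\ge\Big\{\tfrac12\,100^{h-1}-C-o(1)\Big\}\sqrt{\frac\nu p}.
\]
Here $\sqrt{\nu/p}\sim r/\sqrt V$ and $\sqrt V\le15\cdot71^h$. So for each large
fixed $h$, the error is eventually at least $10^{-4}(100/71)^hr$. The same is
true if the error exceeds $1/3$, because $r\to0$. Letting $h\to\infty$
sufficiently slowly along the sequence proves the theorem. \qed

\subsection{Preliminary lemmas}\label{app:lemmas}

The first lemma is deterministic.

\begin{lemma}\label{lem:square}
Let $\bM\succ0$, and let $\bG$ be symmetric with zero diagonal and
$\|\bG\|_\infty\le\rho$. Put
\[
\delta=\rho\|\bM\|_{1,\off}-\langle\bG,\bM\rangle,\qquad
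\bH=\bM^{1/2}(\bS+\bG)\bM^{1/2}-\bI .
\]
If $\|\bH\|_2\le1/2$, then $\hat\bM=\bM^{1/2}(\bI+\bY)^2\bM^{1/2}$ for a
symmetric $\bY$ with $\|\bY\|_F\le4\|\bH\|_F+\sqrt{2\delta}$.
\end{lemma}

\begin{proof}
Let $\bI+\bY$ be the positive square root of $\bM^{-1/2}\hat\bM\bM^{-1/2}$. Since
$\rho\|\hat\bM\|_{1,\off}\ge\langle\bG,\hat\bM\rangle$ and
$\log|\bI+\bY|\le\tr\bY$,
\begin{align*}
0\ge F(\hat\bM)-F(\bM)
&\ge\langle\bI+\bH,\,2\bY+\bY^2\rangle-2\tr\bY-\delta\\
&\ge\tfrac12\|\bY\|_F^2-2\|\bH\|_F\|\bY\|_F-\delta .
\end{align*}
Solving this quadratic inequality gives the bound.
\end{proof}

Next we quote the standard concentration inequality for a product of spheres.

\begin{lemma}\label{lem:conc}
Let $\bu_1,\ldots,\bu_n$ be independent and uniform on the unit sphere of
$\mathbb R^d$, $d\ge2$. If $f(\bu_1,\ldots,\bu_n)$ is $\beta$-Lipschitz for the
Euclidean distance of $\mathbb R^{nd}$, then
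$\pr(|f-\E f|\ge t)\le2\exp(-c_0dt^2/\beta^2)$ for all $t>0$, where $c_0>0$ is an
absolute constant. In particular, $\var f\lesssim\beta^2/d$.
\end{lemma}

\begin{proof}
See \citet[Chapter~5]{ledoux2001}: the logarithmic Sobolev inequality of the
sphere tensorizes, and Herbst's argument gives the tail bound.
\end{proof}

\begin{lemma}\label{lem:fixed}
Let Assumption~\ref{ass:eig} hold, let $\bW\succ0$ be fixed, and let
$p_\ell\le q\le\sqrt{np^*}$. Put $\bLambda_{-\ell}=\bigotimes_{j\ne\ell}\bLambda_j$
and $c_\ell(\bW)=(p_\ell/p^*)\tr(\bLambda_{-\ell}\bW)$. With probability at least
$1-2e^{-q}$,
\[
\|\bS_\ell(\bW)-c_\ell(\bW)\bLambda_\ell\|_2
\lesssim\|\bW\|_2\Big(\frac q{\sqrt{np^*}}+\frac1{\sqrt{p^*}}\Big).
\]
\end{lemma}

\begin{proof}
Assume $\|\bW\|_2=1$. After a permutation of the coordinates of $\bu_i$, the
vectorization of $[U(\T_i-\bmu)]_{(\ell)}$ is $\bxi_i=U(\bLambda^{1/2}\bu_i)$,
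where $\bLambda=\bLambda_{-\ell}\otimes\bLambda_\ell$ has trace $p^*$ and
eigenvalues of order one. For a unit vector $\ba\in\mathbb R^{p_\ell}$, put
$\bA=\bW\otimes\ba\ba^\top$ and define $f\ge0$ by
\[
f^2=\ba^\top\bS_\ell(\bW)\ba=\frac{p_\ell}n\sum_{i=1}^n\|\bA^{1/2}\bxi_i\|^2 .
\]

To find the mean, note that $\bxi_i$ has the law of $\bxi=U(\bz)$ with
$\bz\sim N(0,\bLambda)$, and that $\bLambda=\E\|\bz\|^2\bxi\bxi^\top$. We have
$\E(p^*-\|\bz\|^2)^2=2\tr\bLambda^2\lesssim p^*$. For every unit vector $\be$, we
also have
$\E(\be^\top\bxi)^4\lesssim\E(\be^\top\bLambda^{1/2}\bu_1)^4\lesssim(p^*)^{-2}$.
By Cauchy--Schwarz,
\[
\big|\be^\top(p^*\E\bxi\bxi^\top-\bLambda)\be\big|
=\big|\E(p^*-\|\bz\|^2)(\be^\top\bxi)^2\big|\lesssim(p^*)^{-1/2}.
\]
The matrix $(p_\ell/p^*)\bA$ is positive semidefinite with trace at most one.
Taking its inner product with $p^*\E\bxi\bxi^\top-\bLambda$ gives
$|\E f^2-c_\ell(\bW)\ba^\top\bLambda_\ell\ba|\lesssim(p^*)^{-1/2}$. In
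particular $\E f\lesssim1$.

By \eqref{eq:U}, $f$ is $C\sqrt{p_\ell/n}$-Lipschitz in $(\bu_1,\ldots,\bu_n)$.
Since $q\ge p_\ell$, Lemma~\ref{lem:conc} gives
$|f-\E f|\lesssim q/\sqrt{np^*}\le1$ with probability at least $1-2e^{-4q}$, and
$\var f\lesssim p_\ell/(np^*)$. On that event,
\[
|f^2-\E f^2|\le|f-\E f|\,(f+\E f)+\var f\lesssim q/\sqrt{np^*}.
\]
The unit sphere of $\mathbb R^{p_\ell}$ has a $1/4$-net of at most
$9^{p_\ell}\le e^{3q}$ points, and the spectral norm of a symmetric matrix is at
most twice the largest absolute value of its quadratic form on that net
\citep[Lemmas~5.2 and~5.4]{vershynin2012}. A union bound over $\ba$ in the net
finishes the proof.
\end{proof}

The last lemma passes from fixed to data-driven initial values.

\begin{lemma}\label{lem:pilot}
Let Assumption~\ref{ass:eig} hold and let $\varepsilon$ be below a small
constant. There is a number $c\asymp1$ such that
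$\|\bS-c\bLambda_k\|_2\lesssim\varepsilon$ with probability at least
$1-2K\exp\{-(np^*)^{1/3}\}$. If $\bSigma_\ell^*=\bI$ for all $\ell\ne k$ and the
default initial values are used, then $c=1$.
\end{lemma}

\begin{proof}
Take $q=\max\{p,(4np^*)^{1/3}\}$. Every mode of type (b) has
$p_\ell^3\le4np^*$, and so $p_\ell\le q$. Moreover $q/\sqrt{np^*}\le2\varepsilon$,
because this ratio equals either $p/\sqrt{np^*}$ or $2q^{-1/2}\le2p^{-1/2}$.

Let $\tilde\bW=\sqrt m\bigotimes_{\ell\ne k}\tilde\bOmega_\ell$, so that
$\bS=\bS_k(\tilde\bW)$. Replacing each factor of type (b) by $\bOmega_\ell^*$
gives a fixed matrix $\bW$ with $\|\bW\|_2\lesssim1$ and
$m=\|\bW\|_F^2\le\|\bW\|_2\tr\bW$. Hence $c:=c_k(\bW)\asymp1$. In the special
case of the statement, $\bW=\bI$ and $c=1$. Apply Lemma~\ref{lem:fixed} to
$\bS_k(\bW)$, and to $\bS_\ell(\bI)$ for each $\ell\ne k$ of type (b). With
probability at least $1-2Ke^{-q}$,
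\[
\|\bS_k(\bW)-c\bLambda_k\|_2\lesssim\varepsilon,\qquad
\|\bS_\ell(\bI)-\bLambda_\ell\|_2\lesssim\varepsilon .
\]

Write $\bA\approx\bB$ if
$e^{-C\varepsilon}\bB\preceq\bA\preceq e^{C\varepsilon}\bB$ for some constant
$C$. When $\bB$ has eigenvalues of order one, this is equivalent to
$\|\bA-\bB\|_2\lesssim\varepsilon$. On positive definite matrices the relation is
preserved by inversion, by Kronecker products and by $\bS_k$. It is also
preserved by $U$, as the Frobenius norm is monotone on such matrices. Thus
$\bS_\ell(\bI)\approx\bLambda_\ell$ gives
$\tilde\bOmega_\ell\approx\bOmega_\ell^*$, then $\tilde\bW\approx\bW$, and
finally $\bS\approx\bS_k(\bW)\approx c\bLambda_k$.
\end{proof}

\end{document}
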